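# Dimension-Free Heavy-Tailed Linear Bandits: Minimax Regret and a Conditional Computational Threshold at Finite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits whose parameter and actions lie in a Euclidean unit ball of arbitrary dimension. Each round offers an explicit list of $K$ actions, which may depend on the past, and the noise has a bounded conditional moment of order $1+\epsilon\le 2$. For $T\ge K$, we show that the minimax regret is $K^{\frac{\epsilon}{1+3\epsilon}}T^{\frac{1+2\epsilon}{1+3\epsilon}}$ up to a logarithmic factor. We then ask when this rate can be reached in polynomial time. For finite variance ($\epsilon=1$) we give a polynomial-time algorithm that reaches it up to logarithms. For every $\epsilon<1$, assuming the unbalanced bipartite planted clique conjecture, we prove that every polynomial-time algorithm loses a polynomial factor. Under that conjecture, the minimax rate is therefore efficiently attainable exactly when a second moment is available. We bound the best polynomial-time exponent of $K$ for $\epsilon<1$ from both sides, but do not determine it.

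## 1. Introduction

In the multi-armed bandit problem, heavy tails are handled by replacing the sample mean with a robust estimator (Bubeck et al., 2013). The regret grows when the variance is infinite, but the algorithm remains easy to run. Medina and Yang (2016) brought this approach to linear bandits. For a fixed action set and martingale noise with a moment of order $1+\epsilon$, they obtained regret of order $T^{\frac{2+\epsilon}{2(1+\epsilon)}}$ by truncation and $T^{\frac{1+2\epsilon}{1+3\epsilon}}$ by a median of means. They asked whether these exponents come from their estimators or from the problem itself.

In fixed dimension $n$ they come from the estimators. Shao et al. (2018) obtained $\widetilde O(nT^{\frac1{1+\epsilon}})$. Refinements followed for finite action sets (Xue et al., 2020) and varying moments (Huang et al., 2023), and Tajdini et al. (2025) improved the dependence on $n$. All of these bounds grow polynomially with the dimension, and their kernel versions grow with the information gain (Chowdhury and Gopalan, 2019). They can be vacuous when only the norms of the parameter and the actions are controlled.

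For bounded losses, that regime was studied by Abe and Long (1999). With $K$ changing actions per round, they proved an upper bound $O(K^{1/2}T^{3/4})$ and a lower bound $\Omega(K^{1/4}T^{3/4})$; see also Foster and Rakhlin (2020). The closest recent work is that of Jin (2026). For Gaussian noise, history-dependent lists, $K\le n$ and $T\ge n^2$, he shows that the minimax regret is $\widetilde\Theta(K^{1/4}\sqrt{nT})$, using an algorithm that does not run in polynomial time.

In this paper we determine the dimension-free rate under heavy tails. We then show that, under a planted clique conjecture, infinite variance makes this rate computationally unreachable. Since the actions are listed explicitly, optimizing over them is trivial, and the obstruction is caused by the noise. All three of our bounds have the form $K^{b}\,T^{\frac{1+2\epsilon}{1+3\epsilon}}$ and concern history-dependent lists.

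| Result | Exponent $b$ | $\epsilon=1$ | $\epsilon=1/3$ |
|---|---|---|---|
| Minimax rate for $T\ge K$, up to logarithms (Theorem 1) | $\frac{\epsilon}{1+3\epsilon}$ | $1/4$ | $1/6$ |
| Attained in polynomial time, up to logarithms (Theorem 2) | $\frac{1+\epsilon}{2(1+3\epsilon)}$ | $1/4$ | $1/3$ |
| No smaller exponent in polynomial time, for $\epsilon<1$ and under Conjecture 1 (Theorem 3) | $\frac{2\epsilon(1+\epsilon)}{(1+3\epsilon)^2}$ | – | $2/9$ |

Section 2 fixes the model. Section 3 proves the minimax rate, whose power of $T$ is exactly the median of means exponent of Medina and Yang. Section 4 gives the polynomial-time algorithm, which at $\epsilon=1$ matches the lower bound of Abe and Long up to logarithms. Section 5 contains our main result, the computational lower bound.

## 2. Notation and Preliminaries

Fix a known $\epsilon\in(0,1]$ and let $p=1+\epsilon$ and $q=1+1/\epsilon$. Then $1/p+1/q=1$, $q\ge2$, and
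$$\frac1{q+2}=\frac{\epsilon}{1+3\epsilon},\qquad \frac{q+1}{q+2}=\frac{1+2\epsilon}{1+3\epsilon}.$$
We write $\|\cdot\|$ for the Euclidean norm and $B_1$ for the unit ball of $\mathbb R^n$.

A vector $\boldsymbol\mu\in B_1$ is fixed and unknown. In round $t\le T$, the environment presents a list $\mathbf x_{t,1},\dots,\mathbf x_{t,K}\in B_1$, where $K\ge2$ and repetitions are allowed. The list may depend on $\boldsymbol\mu$, the past and private randomness. Let $\mathcal F_{t-1}$ contain the past and this list. The learner draws an index $i_t$ from a distribution $P_t$, plays $\mathbf x_t=\mathbf x_{t,i_t}$, and observes $l_t=\boldsymbol\mu^\top\mathbf x_t+\eta_t$. The environment is *admissible* if
$$\mathbb E[\eta_t\mid\mathcal F_{t-1},i_t]=0,\qquad \mathbb E[|\eta_t|^p\mid\mathcal F_{t-1},i_t]\le1 .$$
It follows that $\mathbb E[|l_t|^p\mid \mathcal F_{t-1},i_t]\le4$. Conversely, a loss with the correct mean and $L_p$ norm at most $1/2$ is admissible. The regret is
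$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\boldsymbol\mu^\top\mathbf x_t-\min_i\boldsymbol\mu^\top\mathbf x_{t,i}\Big).$$

Polynomial time means randomized time polynomial in $n,K,T$. We ignore numerical rounding, and count a convex quadratic program as solvable in polynomial time.

Both of our algorithms use the truncation $\psi(z)=z\mathbb 1_{|z|\le1}$, through an inequality in the style of Catoni (2012).

**Lemma 1.** *For all $z\in\mathbb R$ and $s\in[1,2]$, $e^{\psi(z)}\le1+z+|z|^s$.*

*Proof.* If $|z|\le1$, then $e^z\le1+z+z^2\le 1+z+|z|^s$. Otherwise the left side is $1$ and $z+|z|^s\ge0$. □

## 3. The Minimax Rate

An *expert* is a rule that recommends an index in each round as a function of the lists seen so far. A finite family $\mathcal E$ is *$\Delta$-accurate* if, for every $\boldsymbol\mu$ and every sequence of lists, one of its experts always recommends an action whose mean is within $2\Delta$ of the best. Algorithm 1 is a truncated version of Exp4.P (Auer et al., 2002).

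> **Algorithm 1: Truncated Exponential Weights**
>
> **Input:** $\mathcal E$ and $\Delta\le1/2$. Set $\gamma=\Delta^{1/\epsilon}/K$ and give each expert weight $1$.
>
> **For** $t=1,\dots,T$:
> 1. Let $Q_t(i)$ be the fraction of weight recommending $i$. Play $i_t\sim P_t=(1-\Delta)Q_t+\Delta/K$.
> 2. Set $Y_t(i)=\psi\big(\gamma l_t\mathbb 1_{i_t=i}/P_t(i)\big)$ and $b_t(i)=4\gamma^pP_t(i)^{-\epsilon}$.
> 3. Multiply the weight of each expert recommending $i$ by $e^{b_t(i)-Y_t(i)}$.

**Proposition 1.** *If $\mathcal E$ is $\Delta$-accurate, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le 2K\Delta^{1-q}\log|\mathcal E|+60\Delta T.$$

*Proof.* Write $f_t(i)=\boldsymbol\mu^\top\mathbf x_{t,i}$. Lemma 1 gives
$$\mathbb E[e^{\pm Y_t(i)}\mid\mathcal F_{t-1}]\le1\pm\gamma f_t(i)+b_t(i).\tag{1}$$
Let $e_t$ be the recommendation of expert $e$. By (1), $\exp\sum_t(Y_t-b_t-\gamma f_t)(e_t)$ has expectation at most one. Jensen's inequality then gives
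$$\mathbb E\max_{e}\sum_t(Y_t-b_t-\gamma f_t)(e_t)\le\log|\mathcal E|.\tag{2}$$

We have $b_t(i)\le4\gamma\Delta^{1-\epsilon}\le1$. Hence $e^{b_t(i)}\le1+2b_t(i)$, and (1) yields
$$\mathbb E[e^{b_t(i)-Y_t(i)}\mid\mathcal F_{t-1}]\le1-\gamma f_t(i)+7b_t(i).$$
Since $Q_t\le2P_t$,
$$\sum_iQ_t(i)b_t(i)\le8\gamma^p\sum_iP_t(i)^{1-\epsilon}\le8\gamma^pK^\epsilon=8\gamma\Delta.$$
The final total weight $W$ therefore satisfies
$$\mathbb E\log W\le\log|\mathcal E|-\gamma\,\mathbb E\sum_{t,i}Q_t(i)f_t(i)+56\gamma\Delta T.$$

Let $e^*$ be an accurate expert for the realized lists. Combining $\log W\ge\sum_t(b_t-Y_t)(e^*_t)$ with (2), we get
$$\mathbb E\sum_t\Big(\sum_iQ_t(i)f_t(i)-f_t(e_t^*)\Big)\le\frac{2\log|\mathcal E|}\gamma+56\Delta T.$$
Replacing $Q_t$ by $P_t$, and $e^*_t$ by the best action, costs at most $2\Delta T$ each. □

The next construction is the mistake-indexed family of Ben-David et al. (2009), applied to the Perceptron. The repair sequences of Jin (2026) are a dimension-dependent form of it.

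**Lemma 2.** *There is a $\Delta$-accurate family with $\log|\mathcal E|\le\Delta^{-2}\log(2KT+1)$.*

*Proof.* An expert is a sequence of at most $\Delta^{-2}$ triples $(t,i,\pm)$. It starts from $\mathbf w=0$. In round $t$ it adds $\pm\Delta\mathbf x_{t,i}$ to $\mathbf w$ for each of its triples with that time, and then recommends $\arg\min_i\mathbf w^\top\mathbf x_{t,i}$.

Whenever $|(\mathbf w-\boldsymbol\mu)^\top\mathbf x_{t,i}|>\Delta$, one of the two signs reduces $\|\mathbf w-\boldsymbol\mu\|^2$ by more than $\Delta^2$. Thus at most $\Delta^{-2}$ updates keep every prediction within $\Delta$ of the truth. □

**Proposition 2.** *If $K\le T\le n$, every learner has expected regret at least $\frac1{48}K^{\frac1{q+2}}T^{\frac{q+1}{q+2}}$ on some admissible environment with lists fixed in advance.*

*Proof.* Set
$$M=\lfloor(T/K)^{2/(q+2)}\rfloor,\quad r=\lfloor T/M\rfloor,\quad \pi=\frac{KM}{4T},\quad \Delta=\frac{\pi^{1/q}}2.$$
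Then $M\Delta^2\le1$ and $\Delta\ge\frac16(K/T)^{1/(q+2)}$. Use $M$ blocks of $r$ rounds, each with its own $K$ standard basis vectors, and offer only zero vectors in any remaining rounds.

In each block, a uniformly chosen action has loss $-\Delta/\pi$ with probability $\pi$ and loss $0$ otherwise. All other losses are $0$. This defines an admissible environment with $\|\boldsymbol\mu\|^2=M\Delta^2$.

Consider the sequence that the learner would play in a block if it saw only zeros. It is independent of the chosen action, so it contains that action $r/K$ times on average. A nonzero loss is therefore seen with probability at most $\pi r/K\le1/4$. The chosen action is played at most $r/K+r/4\le3r/4$ times in expectation, and the regret is at least $M\Delta r/4\ge\Delta T/8$. □

**Theorem 1.** *Algorithm 1 can be tuned so that, in every dimension and on every admissible environment,*
$$\mathbb E\,\mathrm{Reg}_T\le62\,\big(K\log(2KT+1)\big)^{\frac{\epsilon}{1+3\epsilon}}\,T^{\frac{1+2\epsilon}{1+3\epsilon}}.$$
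*For $K\le T\le n$ this is optimal up to the logarithm and a universal constant. A different tuning gives*
$$\mathbb E\,\mathrm{Reg}_T\le62\,(Kn\log 3T)^{\frac\epsilon{1+\epsilon}}\,T^{\frac1{1+\epsilon}}.\tag{3}$$

*Proof.* For the first bound, use Lemma 2 and Proposition 1 with $\Delta=(K\log(2KT+1)/T)^{1/(q+2)}$. For (3), take $\Delta=(Kn\log(3T)/T)^{1/q}$ and use the greedy rules of a $\Delta$-net of $B_1$, which has at most $(3/\Delta)^n$ points. If $\Delta>1/2$, both bounds follow from $\mathrm{Reg}_T\le2T$. Optimality is Proposition 2. □

For constant $K$, the hard instance has about $T^{\frac{2\epsilon}{1+3\epsilon}}$ blocks. This is the number of batches in the median of means algorithm of Medina and Yang.

## 4. Confidence Polyhedra

Algorithm 1 enumerates exponentially many experts. We now replace them with a convex confidence region that has two linear constraints for each listed action and each later round. The truncation biases are treated as additional unknowns.

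Set
$$\Delta=\Big(\frac{K^{q/2}}T\Big)^{\frac1{q+2}},\quad L=\log(2KT^3),\quad \alpha=\Big(\frac{\sqrt K}\Delta\Big)^{1/\epsilon},\quad\gamma=\frac{\Delta^2}{4L\alpha^{1-\epsilon}}.$$
We may assume $\Delta\le1$, since Theorem 2 is trivial otherwise. Then $\gamma\le1$.

Let $\widehat l_t=l_t\mathbb 1_{|l_t|\le\alpha}$. Let $\mathbf A_t$ be the $n\times K$ matrix with columns $\sqrt{\gamma P_t(i)}\,\mathbf x_{t,i}$, which has operator norm at most one. For each round $s$ and index $i$, define for $\tau\ge s$
$$\mathbf z_s=\mathbf x_{s,i},\qquad\mathbf z_{\tau+1}=(\mathbf I-\mathbf A_\tau\mathbf A_\tau^\top)\mathbf z_\tau,\qquad Y_\tau=\gamma\,\widehat l_\tau\,\mathbf z_\tau^\top\mathbf x_\tau.$$
We suppress the dependence on $(s,i)$. Predictable weights of this kind appear in online debiasing (Deshpande et al., 2018).

Let $C_t$ be the set of $\mathbf u=(\boldsymbol\nu,\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)\in\mathbb R^n\times(\mathbb R^K)^T$ such that
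$$\Big|\sum_{\tau=s}^{t'}\Big[\mathbf z_\tau^\top\mathbf A_\tau(\mathbf A_\tau^\top\boldsymbol\nu+\boldsymbol\xi_\tau)-\frac\Delta L\,\psi\Big(\frac{LY_\tau}\Delta\Big)\Big]\Big|\le2\Delta\tag{4}$$
for all $i$ and all $s\le t'<t$. These sets decrease with $t$.

> **Algorithm 2: Confidence Polyhedron**
>
> **For** $t=1,\dots,T$:
> 1. Let $\mathbf u_t$ be the point of least norm in $C_t$, or $0$ if $C_t$ is empty. Let $\boldsymbol\mu_t$ be its $\boldsymbol\nu$-component.
> 2. Let $\hat\imath$ minimize $\boldsymbol\mu_t^\top\mathbf x_{t,i}$, and set $g_t(i)=\boldsymbol\mu_t^\top(\mathbf x_{t,i}-\mathbf x_{t,\hat\imath})$.
> 3. Set $P_t(i)=\frac{\Delta}{K(\Delta+g_t(i))}$ for $i\ne\hat\imath$, give the remaining mass to $\hat\imath$, and play $i_t\sim P_t$.

Step 1 is a convex quadratic program of polynomial size. Least-norm feasible points are also used in maximum margin online learning (Li and Long, 2002). Step 3 is the sampling rule of Abe and Long (1999).

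**Proposition 3.** *With probability at least $1-1/T$, the set $C_T$ contains a point $\mathbf u^*=(\boldsymbol\mu,\boldsymbol\xi^*)$ with $\|\mathbf u^*\|^2\le1+16\gamma T\Delta^2/K$.*

*Proof.* Let $\beta_t(i)=\mathbb E[\widehat l_t\mid\mathcal F_{t-1},i_t=i]-\boldsymbol\mu^\top\mathbf x_{t,i}$ and $\xi_t^*(i)=\sqrt{\gamma P_t(i)}\,\beta_t(i)$. The norm bound follows from $|\beta_t(i)|\le4\alpha^{-\epsilon}=4\Delta/\sqrt K$. Moreover,
$$\mathbb E[Y_\tau\mid\mathcal F_{\tau-1}]=\mathbf z_\tau^\top\mathbf A_\tau(\mathbf A_\tau^\top\boldsymbol\mu+\boldsymbol\xi^*_\tau),\qquad\mathbb E[Y_\tau^2\mid\mathcal F_{\tau-1}]\le4\gamma\alpha^{1-\epsilon}\|\mathbf A_\tau^\top\mathbf z_\tau\|^2.$$
Since $\|\mathbf z_{\tau+1}\|^2\le\|\mathbf z_\tau\|^2-\|\mathbf A_\tau^\top\mathbf z_\tau\|^2$, these second moments sum to at most $\Delta^2/L$.

For $\lambda=\pm L/\Delta$, Lemma 1 shows that
$$\exp\sum_\tau\Big(\psi(\lambda Y_\tau)-\lambda\mathbb E[Y_\tau\mid\mathcal F_{\tau-1}]-\lambda^2\mathbb E[Y_\tau^2\mid\mathcal F_{\tau-1}]\Big)$$
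is a supermartingale. By Markov's inequality, $\mathbf u^*$ violates a given instance of (4) with probability at most $2e^{-L}$. There are at most $KT^2$ instances. □

Two points of $C_t$ nearly agree on most of the actions listed so far.

**Lemma 3.** *If $\mathbf u,\mathbf u'\in C_t$ and $\mathbf u-\mathbf u'=(\mathbf h,\boldsymbol\xi)$, then*
$$\sum_{s\le t}\sum_iP_s(i)\big(|\mathbf h^\top\mathbf x_{s,i}|-4\Delta\big)_+^2\le\frac2\gamma\|\mathbf u-\mathbf u'\|^2.$$

*Proof.* Put $\mathbf h_t=\mathbf h$. Going backward over $s<t$, define
$$\mathbf y_s=\mathbf A_s^\top\mathbf h_{s+1},\qquad \mathbf h_s=\mathbf h_{s+1}-\mathbf A_s(\mathbf y_s+\boldsymbol\xi_s).$$
Then $\mathbf z_\tau^\top\mathbf h_\tau=\mathbf z_{\tau+1}^\top\mathbf h_{\tau+1}-\mathbf z_\tau^\top\mathbf A_\tau\boldsymbol\xi_\tau$. Telescoping gives
$$\mathbf x_{s,i}^\top(\mathbf h-\mathbf h_s)=\sum_{\tau=s}^{t-1}\mathbf z_\tau^\top\mathbf A_\tau(\mathbf A_\tau^\top\mathbf h+\boldsymbol\xi_\tau).$$
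By (4), this is at most $4\Delta$ in absolute value. The sum in the lemma is thus at most $\gamma^{-1}\sum_{s\le t}\|\mathbf A_s^\top\mathbf h_s\|^2$.

For $s<t$,
$$\|\mathbf h_s\|^2\le\|\mathbf h_{s+1}\|^2-2\mathbf y_s^\top(\mathbf y_s+\boldsymbol\xi_s)+\|\mathbf y_s+\boldsymbol\xi_s\|^2=\|\mathbf h_{s+1}\|^2-\|\mathbf y_s\|^2+\|\boldsymbol\xi_s\|^2.$$
Hence $\sum_{s<t}\|\mathbf y_s\|^2\le\|\mathbf h\|^2+\|\boldsymbol\xi\|^2$. With $\mathbf B=\mathbf A_s^\top\mathbf A_s$, we have $\mathbf A_s^\top\mathbf h_s=(\mathbf I-\mathbf B)\mathbf y_s-\mathbf B\boldsymbol\xi_s$ and $(\mathbf I-\mathbf B)^2+\mathbf B^2\preceq\mathbf I$. Therefore $\|\mathbf A_s^\top\mathbf h_s\|^2\le\|\mathbf y_s\|^2+\|\boldsymbol\xi_s\|^2$. The term $s=t$ is at most $\|\mathbf h\|^2$, and summing proves the claim. □

Lemma 3 controls errors in hindsight. A dyadic decomposition, as in the Rademacher–Menshov inequality, converts it into a bound on the errors made online. Let $m=\lceil\log_2(T+1)\rceil$ and
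$$e_t(i)=(\boldsymbol\mu_t-\boldsymbol\mu)^\top\mathbf x_{t,i},\qquad E_t=\sum_iP_t(i)\big(|e_t(i)|-4m\Delta\big)_+^2.$$

**Proposition 4.** *If $\mathbf u^*\in C_T$, then $\sum_{t\le T}E_t\le2m^2\|\mathbf u^*\|^2/\gamma$.*

*Proof.* Put $\mathbf u_t=\mathbf u^*$ for $t>T$. Since the sets are convex and nested, for all $t<t'$,
$$\|\mathbf u_{t'}-\mathbf u_t\|^2\le\|\mathbf u_{t'}\|^2-\|\mathbf u_t\|^2.\tag{5}$$
For $s\le T$, let $t_j(s)=2^j\lceil s/2^j\rceil$. Then $t_0(s)=s$, $t_m(s)>T$, and $t_{j+1}(s)-t_j(s)\in\{0,2^j\}$. By Cauchy–Schwarz,
$$\big(|e_s(i)|-4m\Delta\big)_+^2\le m\sum_{j<m}\big(|(\boldsymbol\mu_{t_j(s)}-\boldsymbol\mu_{t_{j+1}(s)})^\top\mathbf x_{s,i}|-4\Delta\big)_+^2.$$

Fix $j$ and a multiple $t\le T$ of $2^j$. Both $\mathbf u_t$ and $\mathbf u_{t+2^j}$ belong to $C_t$. By Lemma 3, the $j$-th terms of the rounds with $t_j(s)=t$, weighted by $P_s(i)$, sum to at most $2\|\mathbf u_{t+2^j}-\mathbf u_t\|^2/\gamma$. Multiples $t>T$ contribute nothing. By (5), the sum over $t$ is at most $2\|\mathbf u^*\|^2/\gamma$. Now sum over $j$. □

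**Theorem 2.** *Algorithm 2 runs in polynomial time. In every dimension and on every admissible environment,*
$$\mathbb E\,\mathrm{Reg}_T\le C\,K^{\frac{1+\epsilon}{2(1+3\epsilon)}}\,T^{\frac{1+2\epsilon}{1+3\epsilon}}\log^3(KT),$$
*where $C$ is a universal constant. For $\epsilon=1$ this is $\widetilde O(K^{1/4}T^{3/4})$.*

*Proof.* Let $i^*$ be optimal in round $t$. The conditional expected regret of this round is
$$\sum_iP_t(i)g_t(i)-\sum_iP_t(i)e_t(i)+e_t(i^*)-g_t(i^*).$$
The first sum is at most $\Delta$. The second is at most $4m\Delta+\sqrt{E_t}\le(4m+1)\Delta+E_t/(4\Delta)$ in absolute value. By the arithmetic–geometric mean inequality,
$$e_t(i^*)\le4m\Delta+\frac{KE_t}{4\Delta}+\frac\Delta{KP_t(i^*)}\le(4m+1)\Delta+\frac{KE_t}{4\Delta}+g_t(i^*).$$
The round thus costs at most $(8m+3)\Delta+KE_t/(2\Delta)$.

Our parameters satisfy $K/\gamma=4L\Delta^2T$. Propositions 3 and 4 give
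$$\mathbb E\,\mathrm{Reg}_T\le(8m+3+4m^2L+16m^2)\,\Delta T+2.\qquad\square$$

## 5. Planted Cliques

The exponents of Theorems 1 and 2 differ whenever $\epsilon<1$. We now show that, under the conjecture below, no efficient algorithm removes the difference entirely.

In the bipartite planted clique problem, the input is a matrix $\mathbf H\in\{\pm1\}^{N\times d}$. Under the *null* law it is uniform. Under the *planted* law, rows and columns are marked independently with probabilities $\sigma_1$ and $\sigma_2$. Entries whose row and column are both marked equal $1$, and the others are independent and uniform.

**Conjecture 1.** *Let $N,d\to\infty$ be polynomially related, with $\sigma_1\le N^{-1/2-c}$ and $\sigma_2\le d^{-1/2-c}$ for a constant $c>0$. No polynomial-time test distinguishes the two laws with both error probabilities tending to zero.*

Brennan and Bresler (2020) state this conjecture for marked sets of fixed sizes $o(\sqrt N)$ and $o(\sqrt d)$. The form above follows by keeping a $1/\log N$ fraction of the rows and columns, whose marks are asymptotically independent (Diaconis and Freedman, 1980). We need the unbalanced case $N\gg d$, which we do not know how to derive from the ordinary planted clique conjecture. The use of planted cliques for statistical lower bounds goes back to Berthet and Rigollet (2013).

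In our reduction, rows become actions, the marked columns determine $\boldsymbol\mu$, and marked rows are the good actions. The difficulty is to generate losses without knowing the marked columns, because unmarked rows also have nonzero means. We supply these means through rare, large losses attached to a few weakly biased rows, which we call probes. Infinite variance lets the probes be so rare that they can be generated from $\mathbf H$.

**Parameters.** Fix $q>2$, an integer $D\ge4$, and a sufficiently small constant $a>0$. Let $K\to\infty$ and $T=K^D$. Implicit constants may depend on $q,D,a$. Define
$$\omega=K^a,\qquad\rho=K^{\frac2{q+2}},\qquad k=\rho^2\omega^4,\qquad d=\lceil k^2\omega^2\rceil,$$
$$S=\lfloor K/\omega\rfloor,\qquad N=SK,\qquad\lambda=\rho^{-q},\qquad\delta=\frac1{\omega\sqrt k}.$$
The factor $\omega$ only provides slack. We will use
$$\lambda\le1/K,\qquad 1/\delta\le k,\qquad\delta^2\lambda N\le\omega^{-6}.\tag{6}$$

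The game has $M$ phases, each made of $S$ blocks of $r$ rounds. With $M_0=(T/\rho^{2q+2})^{2/(q+2)}$, set
$$M=\lfloor M_0\omega^{-6}\rfloor,\qquad r=\Big\lfloor\frac T{MS}\Big\rfloor,\qquad\pi=\frac{MS^2}{\omega T},\qquad\Delta=\frac{\pi^{1/q}}8.$$
Since $T\ge\rho^{2q+4}$, we have $M\ge1$ and $Md\le T$ for small $a$ and large $K$. Let $\pi_0=M_0K^2/T=(\rho^q/T)^{q/(q+2)}\le1$. Then $\pi_0/(8\omega^9)\le\pi\le\pi_0$ and $M_0\pi_0^{2/q}=\rho^{-2}$. Consequently,
$$\frac S{2\omega}\le\pi r\le\frac S\omega,\qquad M\pi^{2/q}k\omega^2\le1,\qquad\Delta T=\Omega\Big(\omega^{-5}K^{\frac{2q}{(q+2)^2}}T^{\frac{q+1}{q+2}}\Big).\tag{7}$$

**Tagged matrices.** Let $R=\lceil2/a\rceil$. Form $J\subseteq\{1,\dots,d\}$ by including each column independently with probability $\kappa=k/d$. Given $J$, generate the $N$ rows of a matrix $\mathbf G$ independently, each together with a *tag*:

- With probability $(1-\lambda)/2$ the tag is $-$, and the row is uniform.
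- With probability $(1-\lambda)/2$ the tag is $+$. The row is drawn uniformly, and then with probability $1/K$ its entries in $J$ are all set to $1$.
- For each $s\in\{0,\dots,R\}$, with probability $\lambda/(R+1)$ the tag is $s$. The entries are independent signs, with mean $\delta s/R$ in $J$ and mean $0$ elsewhere. These rows are the *probes*.

The next lemma uses a rejection step similar to those of Brennan et al. (2018).

**Lemma 4.** *Let $\sigma_1=1/K$ and $\sigma_2=2\kappa$. There is a polynomial-time map from $\mathbf H$ to a matrix $\mathbf G$ with tags such that:*

1. *Under the null law, $\mathbf G$ is uniform and independent of the tags, which are i.i.d. with the probabilities above.*
2. *Under the planted law, there is a set $J$ such that $(J,\mathbf G,\text{tags})$ is within $o(1)$ of the model above in total variation.*

*Proof.* Draw the tags first, and let $\theta_i=\delta s/R$ for a probe $i$ with tag $s$. Fill $\mathbf G$ with uniform signs. For each column, let $z$ denote its entries in the probe rows and put
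$$\Phi(z)=\prod_i(1+\theta_iz_i),\qquad\overline\Phi=\min(\Phi,2).$$
Accept the column with probability $\overline\Phi(z)/2$. If it is accepted, overwrite its entries in the rows tagged $+$ with those of $\mathbf H$. The first claim is immediate.

Under the planted law, let $J$ be the set of columns that are both marked and accepted. By (6) and Markov's inequality, $\sum_i\theta_i^2\le1/\omega$ with probability $1-o(1)$. Condition on such tags. The pairs $(\mathbb 1_{j\in J},z)$ are independent across columns. Relative to uniform $z$, their densities on the events $j\in J$ and $j\notin J$ are
$$(\kappa\overline\Phi,\ 1-\kappa\overline\Phi)\ \text{ in the construction},\qquad(\kappa\Phi,\ 1-\kappa)\ \text{ in the model}.$$

The squared Hellinger distance between these two laws is at most $\kappa\,\mathbb P_\Phi(\Phi>2)+2\kappa^2$, where $\mathbb P_\Phi$ has density $\Phi$. We have $\log\Phi\le\sum_i\theta_iz_i$, and this sum has mean $\sum_i\theta_i^2$ under $\mathbb P_\Phi$. Hoeffding's inequality gives $\mathbb P_\Phi(\Phi>2)=e^{-\Omega(\omega)}$. Over all columns, the squared Hellinger distance is at most $ke^{-\Omega(\omega)}+2k^2/d=o(1)$.

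Given the tags, $J$ and the probe rows, the remaining entries have the same law in both cases. □

**Losses.** For a row $g$, let $Z(g)=\sum_{j\in J}g_j$. Call $g$ a *spike* if $Z(g)=|J|$, and *typical* if $|Z(g)|\le\sqrt{k\omega}$. Call $(J,\mathbf G)$ *regular* if $k/2\le|J|\le2k$ and every row is typical or a spike. By the Chernoff and Hoeffding bounds, this has probability $1-o(1)$.

By invertibility of the Vandermonde matrix, there are constants $w_0,\dots,w_R$ with
$$\sum_{s=0}^Rw_s(s/R)^i=\mathbb 1_{i=1}\qquad(0\le i\le R).\tag{8}$$
Assign to each tag the value
$$V(\pm)=\mp\frac{\Delta|J|}{\pi k},\qquad V(s)=-\frac{\Delta(R+1)w_s}{\pi k\lambda\delta}.$$

**Lemma 5.** *Uniformly over regular $(J,\mathbf G)$ and rows $g$ of $\mathbf G$, the value $V$ of the row's tag satisfies*
$$\pi\,\mathbb E[V\mid J,g]=-\frac\Delta kZ(g)+O\Big(\frac\Delta K\Big),\qquad\pi\,\mathbb E[|V|^p\mid J,g]\le4^{-p}+o(1).$$

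*Proof.* Let $\Lambda(\theta)=\prod_{j\in J}(1+\theta g_j)=\sum_ic_i\theta^i$, so that $c_1=Z(g)$. The conditional probabilities of the tags $-$, $+$ and $s$ are proportional to
$$\frac{1-\lambda}2,\qquad\frac{1-\lambda}2\Big(1-\frac1K+\frac{2^{|J|}}K\mathbb 1_{g\text{ is a spike}}\Big),\qquad\frac\lambda{R+1}\Lambda\Big(\frac{\delta s}R\Big).\tag{9}$$

Suppose that $g$ is typical. For complex $\theta$ with $|\theta|\le(k\omega)^{-1/2}$,
$$|\Lambda(\theta)|\le\exp\big(Z(g)\operatorname{Re}\theta+|J||\theta|^2/2\big)\le e^2.$$
Cauchy's estimate gives $|c_i|\delta^i\le e^2\omega^{-i/2}$. By (8) and the choice of $R$,
$$\sum_sw_s\Lambda(\delta s/R)=\delta Z(g)+O(1/K).$$
Because $\lambda\le1/K$, the weights (9) sum to $1+O(1/K)$. In the weighted sum of $\pi V$, the tags $\pm$ contribute $O(\Delta/K)$. The probes contribute
$$-\frac{\Delta}{k\delta}\big(\delta Z(g)+O(1/K)\big)=-\frac\Delta kZ(g)+O(\Delta/K),$$
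by (6). This proves the first estimate.

For the moment, the tags $\pm$ contribute at most $\pi(2\Delta/\pi)^p=4^{-p}$. The probes have conditional probability $O(\lambda)$, so they contribute
$$O\Big(\pi\lambda\Big(\frac\Delta{\pi k\lambda\delta}\Big)^p\Big)=O\Big(\Big(\frac\rho{k\delta}\Big)^p\Big)=O(\omega^{-p}).$$

If $g$ is a spike, then (9) shows that its tag differs from $+$ with probability at most $4K((1+\delta)/2)^{|J|}=e^{-\Omega(k)}$. All values are at most $K^{O(1)}\Delta/\pi$ in magnitude, and $\pi V(+)=-\Delta Z(g)/k$. Both estimates follow. □

**The environment.** Each phase has its own $d$ coordinates and its own independent pair $(J,\mathbf G)$. If the pair is not regular, the phase offers only zero vectors and its part of $\boldsymbol\mu$ is zero. Rounds left after the last phase also offer only zero vectors. The zero action always has loss $0$.

In a regular phase, the corresponding part of $\boldsymbol\mu$ is $-(\Delta\sqrt d/k)\mathbf 1_J$. Row $g$ becomes the action $g/\sqrt d$, with mean loss $-\Delta Z(g)/k$. By (7),
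$$\|\boldsymbol\mu\|^2\le 2M\Delta^2d/k\le M\pi^{2/q}k\omega^2\le1.$$
Each block starts with a list of $K$ new rows. When a row $g$ is played, its loss is the sum of two independent terms.

1. With probability $\pi$ the row *fires*. A tag is drawn from (9), the term is its value $V$, and the row is replaced by the zero vector for the rest of the block. Otherwise the term is $0$.
2. Let $\beta(g)=-\Delta Z(g)/k-\pi\mathbb E[V\mid J,g]$. With probability $\pi/K^2$ the second term is $K^2\beta(g)/\pi$, and otherwise it is $0$. We call it the *correction*.

The mean loss is exactly linear. By Lemma 5, the first term has $L_p$ norm at most $1/4+o(1)$. The correction has $L_p$ norm
$$|\beta(g)|(K^2/\pi)^{1/q}=O(K^{2/q-1})=o(1),$$
since $q>2$. For large $K$, every realization of the pairs $(J,\mathbf G)$ thus gives an admissible environment in dimension $Md$.

**Proposition 5.** *If a polynomial-time learner has expected regret $o(\Delta T)$ uniformly on these environments, then Conjecture 1 is false.*

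*Proof.* The parameters in Lemma 4 fall under the conjecture, because $\sigma_1\le(N\omega)^{-1/2}$ and $\sigma_2\le2/(\omega\sqrt d)$.

*The test.* Apply Lemma 4 to the input. For each integer $k'\in[k/2,2k]$, perform the following run.

- Choose a phase uniformly at random. Run the learner through all earlier phases exactly, using pairs $(J,\mathbf G)$ sampled by the test itself.
- In the chosen phase, use the matrix produced by Lemma 4. When a row fires, report the value of its stored tag, with $k'$ in place of $|J|$. Omit the correction.
- Let $U$ be the number of fired tags $+$ minus the number of fired tags $-$ in this phase.

Answer "planted" if $U\ge S/5$ in some run. This takes polynomial time and requires no knowledge of the marked sets.

In any run, the number of firings in the chosen phase is dominated by a binomial variable with mean $Sr\pi\le S^2/\omega$. It is at most $2S^2/\omega$ except with probability $e^{-\Omega(S^2/\omega)}$.

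*Null law.* The tags are independent of the matrix, and each is revealed at most once. Hence $U$ is a stopped sum of independent symmetric variables in $\{-1,0,1\}$. By the maximal form of Hoeffding's inequality, this sum reaches $S/5$ within $2S^2/\omega$ steps with probability at most $e^{-\omega/100}$. A union bound over $k'$ shows that the test errs with probability $o(1)$.

*Planted law.* Consider the run with $k'=|J|$. At a cost of $o(1)$ in total variation, the tagged matrix follows the model and is regular. Given $(J,\mathbf G)$, the stored tags are independent with law (9). As each row fires at most once, reading its stored tag is equivalent to drawing one when it fires. A correction occurs during the phase with probability at most $Sr\pi/K^2=o(1)$. It therefore suffices to analyze $U$ in the true environment.

Instantaneous regret is nonnegative and $T\le2MSr$. The chosen phase thus has expected regret $o(\Delta Sr)$. By Markov's inequality, its regret is at most $\Delta Sr/100$ with probability $1-o(1)$.

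Given $J$, each block independently contains a spike with probability at least $1-e^{-(1-\lambda)/2}$, which exceeds $0.38$ for large $K$. So at least $S/3$ blocks contain one, with probability $1-o(1)$.

Consider such a block in which no spike fires. A spike is then available throughout the block, and every play of an action that is not a spike costs at least
$$\frac\Delta k\big(|J|-\sqrt{k\omega}\big)\ge\frac\Delta4.$$
The probability that some block has $r/2$ plays of spikes without one firing is at most $Se^{-\pi r/2}=o(1)$, by (7). Outside this event, the block under consideration has regret at least $\Delta r/8$. There can be at most $0.08S$ such blocks. Hence, with probability $1-o(1)$, at least $S/4$ spikes fire.

By (9), the increment of $U$ has conditional mean $1-o(1)$ when a spike fires, and $-O(1/K)$ when a typical row fires. These conditional means sum to at least
$$(1-o(1))\frac S4-O\Big(\frac{S^2}{\omega K}\Big)=\frac S4-o(S).$$
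The centered increments form a martingale with bounded steps. Over $2S^2/\omega$ steps, the maximal Azuma inequality keeps it below $S/100$ in absolute value with probability $1-o(1)$. Therefore $U\ge S/5$ with probability $1-o(1)$. □

**Theorem 3.** *Assume Conjecture 1. Fix $\epsilon\in(0,1)$, $\zeta>0$ and an integer $D\ge4$. No polynomial-time learner satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le K^{\frac{2\epsilon(1+\epsilon)}{(1+3\epsilon)^2}-\zeta}\;T^{\frac{1+2\epsilon}{1+3\epsilon}}$$
*for all large $K$ and all admissible environments with $n=T=K^D$. If $\epsilon<1/5$, then no polynomial-time learner attains the dimension-dependent bound (3), even up to logarithmic factors, for all $n,K,T$.*

*Proof.* Pad the environments above with zero coordinates so that $n=T$, and take $a<\zeta/6$. Since
$$\frac{2q}{(q+2)^2}=\frac{2\epsilon(1+\epsilon)}{(1+3\epsilon)^2},$$
the displayed bound is $o(\Delta T)$ by (7). Proposition 5 applies.

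For the second claim, keep $n=Md$. Then
$$\Big(\frac{(Kn)^{1/q}T^{1/p}}{8\Delta T}\Big)^q=\frac{KMd}{\pi T}=\frac{Kd\omega}{S^2}=K^{\frac8{q+2}-1+O(a)}.$$
If $\epsilon<1/5$, then $q>6$, and this ratio is polynomially small for small $a$. Proposition 5 applies again. □

The exponent in Theorem 3 exceeds the minimax exponent of Theorem 1 by
$$\frac{2\epsilon(1+\epsilon)}{(1+3\epsilon)^2}-\frac\epsilon{1+3\epsilon}=\frac{\epsilon(1-\epsilon)}{(1+3\epsilon)^2}.$$
This is positive for every $\epsilon\in(0,1)$ and vanishes at $\epsilon=1$, where Theorem 2 shows that there is no gap. Since $D$ is arbitrary, the gap persists at every polynomial horizon $K^D$ with $D\ge4$.

In the hard environments, the law of a loss depends only on the action played. Their one adaptive feature is that an action is withdrawn after it fires. The proof needs this feature, because it prevents the learner from identifying a spike by playing it repeatedly.

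## 6. Conclusion

We determined the dimension-free minimax regret of heavy-tailed linear bandits with $K$ history-dependent actions per round, up to a logarithm. With finite variance, this rate is attained in polynomial time up to logarithms. With any smaller moment it is not, unless the bipartite planted clique conjecture fails.

Three questions remain open:

- What is the exact polynomial-time exponent of $K$ for $\epsilon<1$? Under the conjecture, it lies between the exponents of Theorems 3 and 2.
- Does the gap persist when the lists are fixed in advance?
- Can the gap be derived from the ordinary planted clique conjecture?
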